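# On the Number of Observations Needed for Volatility Estimation of Potentially Nonstationary Jump-Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for the infinitesimal conditional variance of a scalar jump-diffusion at a given level, when $n$ observations may be placed in a time span $T$. The jump and diffusion coefficients are bounded with two bounded derivatives, and the diffusion is nondegenerate. The drift is bounded and Lipschitz and obeys a Lamperti-type condition of index $\kappa\le 1$, which admits positive and null recurrence. The rate is the sum of a term in $T$ and a term in $n$. Under sampling at hitting times of sequentially chosen closed space-time sets, the second term is $n^{-1/3}$. If each observation time must be computed from earlier observations, it is still $n^{-1/3}$ for $\kappa<1$, but it is $(\log n/n)^{1/5}$ at the boundary of recurrence, $\kappa=1$. For deterministic times it ranges from $n^{-2/7}$ to $(\log n)^{-2/5}$.

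## 1. Introduction

The volatility of an asset at a given price level is learned from its visits to that level. A nonstationary process makes such visits rarely, so most of a high frequency record says little about it. We ask how many observations are needed, and when they should be taken.

Consider the jump-diffusion
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int c(X_{t-},y)\,\bar\nu(dt,dy), \tag{1.1}$$
where $\bar\nu$ is a counting measure compensated by $\lambda(X_{t-})\Pi(dy)dt$, and $\Pi$ is a probability measure. Its infinitesimal conditional variance is
$$M^2(z)=\sigma^2(z)+\lambda(z)\int c^2(z,y)\,\Pi(dy).$$

Kernel estimators of $M^2$ go back to Bandi and Nguyen [1] and Johannes [9]. Song [15] carries over the double smoothing of Bandi and Phillips [2], which averages squared increments following successive hitting times of a small interval. The rate stated in [15] is $\bar L^{-2/5}$, where $\bar L$ is the local time, and its sampling condition requires $n\gg T\bar L^{12/5}$ grid observations. Park and Wang [12] give a general theory of local constant and local linear estimators on a grid without stationarity.

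Other sampling schemes have been studied for continuous diffusions. Minimax rates are known for low frequency data [5], for independent random sampling times [3], and for exit data from a fixed interval with random starting points [11]. Javeed and Hooker [8] choose observation times sequentially to maximize Fisher information for a scalar parameter. We know of no earlier lower bound for a local coefficient over all sequential hitting-time designs, nor of optimal rates for sequential designs under null recurrence.

We obtain both for $M^2$, for bounded smooth coefficients, nondegenerate diffusion and a Lamperti-type drift. No hitting-time design beats $n^{-1/3}$, however long the time span. A rule that never monitors the path between observations attains this rate, given enough time, for all drift indices $\kappa<1$. At $\kappa=1$ the best such rule attains exactly $(\log n/n)^{1/5}$.

Section 2 gives the assumptions and results. Section 3 contains the lemmas and the proof.

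## 2. Technical assumptions and minimax rates

We estimate $M^2(0)$; other levels follow by translation. A *design* consists of times $0=\tau_0\le\dots\le\tau_n\le T$, and the data are the pairs $(\tau_i,X_{\tau_i})$. We consider three increasing classes.

- **Fixed designs** $\mathsf F$: the times are deterministic, with arbitrary spacing.
- **Predictable designs** $\mathsf P$: $\tau_{i+1}$ is a measurable function of the data up to index $i$.
- **Hitting-time designs** $\mathsf H$: $\tau_{i+1}=T\wedge\inf\{t\ge\tau_i:(t,X_t)\in\mathcal C_i\}$, where the closed set $\mathcal C_i\subset[0,\infty)\times\mathbb R$ is chosen measurably from the data up to index $i$.

The class $\mathsf H$ includes sampling at price changes and at moving barriers. It also includes the times $t_{j+1}=\inf\{t\ge t_j+\Delta:|X_t-a|\le\varepsilon\}$ and $t_j+\Delta$ of double smoothing, for a given level $a$.

**Assumption 1.** We have $|X_0|\le B$, $\sigma^2\ge1/B$ and $\lambda\ge0$. The drift $\mu$ is bounded by $B$ and is $B$-Lipschitz. The functions $\sigma^2$, $\lambda$ and $c(\cdot,y)$ are $C^2$, and they and their first two derivatives are bounded by $B$.

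**Assumption 2.** For $|z|\ge B$, we have $2z\mu(z)\le\kappa M^2(z)+B/|z|$.

Let $\Theta_\kappa$ be the class of all such models, with $\Pi$ and the initial law unknown.

**Remark 2.1.** Assumption 2 is a condition of Lamperti type [10, 6]. When $2z\mu(z)/M^2(z)=\kappa$ for large $|z|$, the classical regimes are positive recurrence for $\kappa<-1$, null recurrence for $-1\le\kappa\le1$, and transience for $\kappa>1$. The classes increase with $\kappa$, and driftless models satisfying Assumption 1 lie in $\Theta_0$.

Fix $\alpha\in(0,1/2)$. Let $\mathcal R_{\mathsf D}(n,T)$ be the infimum of those $x>0$ for which some design in $\mathsf D$ and some estimator satisfy
$$\sup_{\Theta_\kappa}P\big(|\hat M^2-M^2(0)|>x\big)\le\alpha .$$

**Theorem 2.2.** *Let $\kappa\le1$ and let $B\ge B_0(\kappa)$ be sufficiently large. Under Assumptions 1 and 2, for all sufficiently large $n$ and $T$ and each $\mathsf D\in\{\mathsf F,\mathsf P,\mathsf H\}$,*
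$$\mathcal R_{\mathsf D}(n,T)\asymp v(T)^{-2/5}+r_{\mathsf D}(n).$$
*The constants depend only on $\kappa,B,\alpha$, and the rates are as follows.*

| | $v(T)$ | $r_{\mathsf F}(n)$ | $r_{\mathsf P}(n)$ | $r_{\mathsf H}(n)$ |
|---|---|---|---|---|
| $\kappa<-1$ | $T$ | $n^{-2/7}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $\kappa=-1$ | $T/\log T$ | $(\log n/n)^{2/7}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $-1<\kappa<1$ | $T^{(1-\kappa)/2}$ | $n^{-(1-\kappa)/(6-\kappa)}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $\kappa=1$ | $\log T$ | $(\log n)^{-2/5}$ | $(\log n/n)^{1/5}$ | $n^{-1/3}$ |

Here $v(T)$ plays the role of the local time in the least favourable model. Comparing the two terms gives the following.

**Corollary 1.** *In the setting of Theorem 2.2, as $n,T\to\infty$, the rate $v(T)^{-2/5}$ is attainable:*

1. *by hitting-time designs, if and only if $n\gtrsim v(T)^{6/5}$;*
2. *by predictable designs, if and only if $n\gtrsim v(T)^{6/5}$ when $\kappa<1$, and $n\gtrsim(\log T)^2\log\log T$ when $\kappa=1$;*
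3. *by fixed designs, if and only if $n\gtrsim Tv(T)^{2/5}$ when $\kappa<1$, and $\log n\gtrsim\log T$ when $\kappa=1$.*

The optimal procedures are explicit. For a bandwidth $h$ and a large constant $K$, put
$$\ell_*(z)=h^2\Big(1\vee\frac{|z|}{Kh}\Big)^{5/4}(1\vee|z|),\qquad \ell_0(z)=h^2,\qquad \ell_1(z)=\ell_*(z)\wedge\frac{1+z^2}{K\log(1/h)} .$$
Sample by the rule
$$\tau_{i+1}=\tau_i+\ell(X_{\tau_i}),\qquad \ell\in\{\ell_0,\ell_1\}. \tag{2.1}$$
Let $I_+=(0,h]$ and $I_-=[-h,0)$. Over the first $N'\asymp h^{-6}$ indices with $X_{\tau_i}\in I_\pm$, let $\bar X_\pm$ be the mean of $X_{\tau_i}$ and $\bar M_\pm$ the mean of $h^{-2}(X_{\tau_{i+1}}-X_{\tau_i})^2$. Define
$$\hat M^2=\frac{\bar X_+\bar M_--\bar X_-\bar M_+}{\bar X_+-\bar X_-}, \tag{2.2}$$
with $\hat M^2=0$ if the observations or the time run out first.

**Remark 2.3.** For $\bar L\asymp T$ and $\bar L\asymp\sqrt T$, the condition in [15] requires $n\gg T^{17/5}$ and $n\gg T^{11/5}$. The corresponding thresholds for $\mathsf P$ and $\mathsf H$ are $T^{6/5}$ and $T^{3/5}$. In the second case the average spacing tends to infinity. This comparison concerns rates only: [15] states a limit law and allows coefficients of linear growth, and we do neither.

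**Remark 2.4.** Some restriction on the observation times is necessary. A general stopping time in $[T/2,T]$ can encode an estimate computed from the whole path on $[0,T/2]$, so a single observation would suffice.

## 3. Detailed proofs

Write $A$ for the generator of (1.1), and $Y_t=X_t-X_0-\int_0^t\mu(X_s)ds$ for the martingale part. The bandwidth $h$ is always sufficiently small. Constants $C,c_1,c_2,\dots$ are positive and independent of $h,n,T$ and of the model in $\Theta_\kappa$. We use Itô's formula for functions with absolutely continuous derivative [13, Chapter IV].

### 3.1. Technical lemmas for the upper bounds

**Lemma 1.** *For $t\le1$, all $z$, and some constant $p>0$:*

- *(a) $E_z(X_t-z)^2=tM^2(z)+O(t^2)$ and $E_z(X_t-z)^4\le Ct$.*
- *(b) $E_z\int_0^t1_{\{|X_s|\le h\}}ds\le Ch\sqrt t$.*
- *(c) $P_z(\sup_{s\le t}|X_s-z|\ge x)\le Bt+2e^{-x^2/(8Bt)}$ for $x\ge2(B+B^2)t$.*
- *(d) $P_z(|X_s|\le h)\ge p$ for $|z|\le h/2$ and $s\le h^2$, and $P_z(X_{h^2}\in I_\pm)\ge p$ for $|z|\le h$.*

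**Proof.** (a) Itô's formula bounds the second and fourth moments by $Ct$, and gives
$$E_z(X_t-z)^2=\int_0^tE_z\big[2(X_s-z)\mu(X_s)+M^2(X_s)\big]ds.$$
The integrand is $M^2(z)+O(s)$, because $E_z(X_s-z)=O(s)$, $\mu$ is Lipschitz and $M^2$ has two bounded derivatives.

(b) Apply Itô's formula to the convex function $u$ with $u'(z)=(-h)\vee z\wedge h$. It is $h$-Lipschitz, and $Au\ge(2B)^{-1}1_{(-h,h)}-Bh$.

(c) A jump occurs by time $t$ with probability at most $Bt$. Before the first jump the drift is at most $B+B^2$ in absolute value. Now use the exponential inequality for $\int\sigma\,dW$.

(d) Uniformly in $z$ and in the model, $h^{-1}\sup_{s\le h^2}|X_s-z-\sigma(z)W_s|\to0$ in probability. Both claims follow from $1/B\le\sigma^2\le B$. ∎

We next build a Lyapunov function in the manner of [10, 6]. For $z\ge0$ and constants $D,R$, let
$$\phi(z)=\frac{\kappa}{1+z}+\frac1{(1+z)^{3/2}}+D1_{[0,R]}(z),\qquad m(z)=e^{\int_0^z\phi}\asymp(1+z)^\kappa,\qquad S(z)=\int_0^z\frac1m .$$
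The slack in Assumption 2 is
$$d(z)=\frac{\kappa M^2(z)+B/|z|}{2|z|}-\operatorname{sgn}(z)\mu(z)\ge0,\qquad |z|\ge B.$$

**Lemma 2.** *There are $D,R$, depending only on $\kappa,B$, with the following property. Let $g>0$ be continuous and nonincreasing on $[0,\infty)$ and constant on $[0,h]$, with $g(2z)\ge g(z)/40$ and $\int_0^\infty mg=1$. Let $V$ be the even $C^1$ function with $V(0)=0$, with $V'$ linear on $[-h/2,h/2]$, and with*
$$V'(z)=\frac1{m(z)}\Big(2-\int_0^zmg\Big),\qquad z\ge h/2 .$$
*Then, outside finitely many points,*
$$AV(z)\le-c_1g(|z|)+Ch^{-1}1_{\{|z|\le h/2\}}-d(z)V'(|z|)1_{\{|z|>R\}}. \tag{3.1}$$

**Proof.** By symmetry take $z>0$. We will have $D\ge|\kappa|+1$ and $R\ge2B+1$. On $[h/2,\infty)$ we have $1/m\le V'\le2/m$ and $V''=-\phi V'-g\le|\kappa|V'$. Hence
$$V'(y)\le e^{|\kappa|B}V'(x)\qquad(h/2\le x\le y\le x+B). \tag{3.2}$$

For $z<h/2$, the claim follows from $V''(z)\le4/h$, $g(z)\le1/h$, and $|V'|\le2$ on $[-R,R]$.

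For $h/2<z<R$, monotonicity gives $V(z+c(z,y))\le V(z+B)$. By (3.2), the drift and jump terms of $AV(z)$ total at most $C_1V'(z)$, with $C_1$ independent of $D,R$. The choice $D=|\kappa|+1+2BC_1$ gives $AV\le-g/(2B)$.

For $z>R$, Taylor's formula gives
$$AV(z)\le\mu(z)V'(z)+\tfrac12M^2(z)\sup_{|y-z|\le B}V''(y).$$
We claim that, for large $R$ and $|y-z|\le B$,
$$V''(y)\le-\big(\kappa z^{-1}+\tfrac12z^{-3/2}\big)V'(z)-g(z)/80. \tag{3.3}$$
If $y<R$, then $V''(y)\le-V'(y)-g(z)$, and (3.2) gives (3.3). If $y>R$, then with constants independent of $R$,
$$\phi(y)=\kappa z^{-1}+z^{-3/2}+O(z^{-2}),\qquad V'(y)=V'(z)+O\big(V'(z)/z+g(z)\big).$$
Together with $g(y)\ge g(z)/40$, this again gives (3.3). Substituting, and using $B/(2z^2)\le M^2(z)z^{-3/2}/4$ for large $R$, we get $AV\le-dV'-g/(160B)$. ∎

Fix $\ell\in\{\ell_0,\ell_1\}$. Define $z^*$ by $S(z^*)=h^{-5}$, which is possible because $\kappa\le1$. Put
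$$w(z)=\Big(1\wedge\frac{z^*}z\Big)^3,\qquad J(u)=\int_0^\infty\frac{mw}{u},\qquad g=\frac w3\Big(\frac1{J(1)}+\frac1{J(\ell)\,\ell}+\frac1{J(\ell_*)\,\ell_*}\Big).$$
The functions $\ell,\ell_*$ are nondecreasing in $|z|$, equal $h^2$ on $[-Kh,Kh]$, and grow by a factor at most $5$ when $z$ doubles. So Lemma 2 applies to $g$. Its function $V\ge0$ satisfies $S-h\le V\le2S$ on $[0,\infty)$. Set $\bar V=V\wedge V(z^*)\le2h^{-5}$.

We have $\ell(z)\le(|z|\vee h)^2$. Direct integration gives, with $C$ independent of $K$,
$$J(\ell_*)\le\frac{CK}h,\qquad J(\ell_1)\le\begin{cases}CKh^{-1},&\kappa<1,\\ CKh^{-5}\log(1/h),&\kappa=1.\end{cases} \tag{3.4}$$
In the four rows of the table, $h^{-5}J(1)$ is at most a constant times $h^{-5}$, $h^{-5}\log(1/h)$, $h^{-10/(1-\kappa)}$ and $e^{Ch^{-5}}$, respectively. Therefore
$$v\big(h^{-5}J(1)+1\big)\le Ch^{-5}. \tag{3.5}$$

**Lemma 3.** *If $K$ is large enough, then for $|z|<z^*$,*
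$$E_z\bar V(X_{\ell(z)})\le V(z)-c_2\,\ell(z)g(|z|)+Ch\,P_z(|X_{\ell(z)}|\le h).$$

**Proof.** Take $z\ge0$ and write $t=\ell(z)$. Constants in this proof do not depend on $K$.

*Case 1: $\ell=\ell_0$, or $z\le\log^2(1/h)$.* Here $t\le h^{0.7}$. By Lemma 1(a), for each $s\le t$ we have $|X_s|\le C(z\vee h)$ with probability at least $1/2$. Thus (3.1) yields
$$E_zV(X_t)\le V(z)-c_3tg(z)+Ch^{-1}\mathcal O,\qquad \mathcal O=E_z\int_0^t1_{\{|X_s|\le h/2\}}ds.$$
If $t=h^2$, Lemma 1(d) gives $\mathcal O\le p^{-1}h^2P_z(|X_t|\le h)$, as required.

Otherwise $z>Kh$ and $t=\ell_*(z)$, so $tg(z)\ge h/(CK)$ by (3.4). It suffices to make $K\mathcal O/h^2$ small. Since $t\le zh^{0.35}$, Lemma 1(b,c) and the strong Markov property give
$$\frac{K\mathcal O}{h^2}\le CK\Big(\frac{t^{3/2}}h+\frac{\sqrt t}h\,e^{-z^2/(32Bt)}\Big).$$
The first term is at most $CKh^{0.05}$. For $z\le1$, put $u=z/(Kh)\ge1$. The second term is then $CKu^{5/8}e^{-K^2u^{3/4}/(32B)}$, which is uniformly small for large $K$. For $z>1$ it tends to zero with $h$.

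*Case 2: $\ell=\ell_1$ and $z>\log^2(1/h)$.* Here $t\le2z^2/(K\log(1/h))$. Bernstein's inequality [4] states that a martingale $Y$ starting at $0$, with jumps bounded by $B$ and $\langle Y\rangle_t\le a$, satisfies
$$P\big(\sup_{s\le t}|Y_s|\ge x\big)\le2e^{-x^2/(2a+2Bx/3)}.$$
Fix a small $\epsilon_0>0$ and let $\Omega_0=\{\sup_{s\le t}|Y_s|\le\epsilon_0z\}$. For large $K$, we get $P(\Omega_0^c)\le h^{12}$.

Let $\rho$ be the minimum of $t$ and the exit time from $(z/2,2z)$, and let $\Omega_1=\Omega_0\cap\{\rho<t\}$. The outward drift is at most $C/z$ wherever $|X|\ge z/8$. So on $\Omega_0$, $|X|$ grows by at most $3\epsilon_0z$ over any subinterval of $[0,t]$ spent in that region. Since jumps are bounded, on $\Omega_1$ we obtain
$$z/2-B\le X_\rho\le z/2,\qquad |X_t|\le X_\rho+3\epsilon_0z,$$
$$\int_0^\rho d(X_s)\,ds=z-X_\rho+Y_\rho+O(t/z)\ge z/4 .$$
It follows that
$$\bar V(X_t)\le V(X_\rho)+C\epsilon_0\frac z{m(z)}1_{\Omega_1}+2h^{-5}1_{\Omega_0^c},$$
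while (3.1) gives
$$E_zV(X_\rho)\le V(z)-c_4tg(z)P(\rho=t)-c_4\frac z{m(z)}P(\Omega_1).$$
Choose $\epsilon_0$ so that $C\epsilon_0\le c_4/2$. From $g(z)\int_0^zm\le1$ we get $tg(z)\le Cz/m(z)$. Moreover $P(\rho=t)+P(\Omega_1)\ge1/2$. Hence $E_z\bar V(X_t)\le V(z)-c_5tg(z)+2h^7$. The last term is absorbed, because $tg(z)\ge1/(3J(\ell_1))\ge h^6$. ∎

**Lemma 4.** *There is $N'\asymp h^{-6}$ such that, under rule (2.1), the following holds with probability at least $1-\alpha$. The estimator (2.2) uses only indices up to $h^{-5}J(\ell)+2$ and times up to $h^{-5}J(1)+1$, and $|\hat M^2-M^2(0)|\le Ch^2$. Up to the last index used, at most $h^{-6}$ observations lie in $[-h,h]$ or directly follow one that does.*

**Proof.** Let $N_j=\#\{1\le i\le j:|X_{\tau_i}|\le h\}$ count the visits, and put $N=\lfloor\epsilon_1h^{-6}\rfloor$. By Lemma 3,
$$\bar V(X_{\tau_j})+\frac{c_2}3\Big(\frac j{J(\ell)}+\frac{\tau_j}{J(1)}\Big)-ChN_j$$
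is a supermartingale until $|X_{\tau_j}|\ge z^*$. Stop it at the first $j$ for which
$$N_j=N,\quad\text{or}\quad|X_{\tau_j}|\ge z^*,\quad\text{or}\quad j\ge h^{-5}J(\ell),\quad\text{or}\quad\tau_j\ge h^{-5}J(1).$$
Under any of the last three alternatives, the nonnegative terms total at least $h^{-5}/C$. By optional stopping, this has probability at most $Ch^5(1+hN)\le\alpha/3$, for small $\epsilon_1\le1/3$.

By Lemma 1(d), each visit is followed by a point of $I_+$ with conditional probability at least $p$, and likewise for $I_-$. Put $N'=\lfloor pN/2\rfloor$. By Azuma's inequality, the probability that $N$ visits occur but yield fewer than $N'$ points in either interval tends to zero. Outside these events, at most two further steps of length $h^2$ after the $N$th visit complete the estimator. This proves the counting statements, the last one because $2N+3\le h^{-6}$.

Finally, Lemma 1(a) gives
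$$\bar M_\pm=M^2(0)+(M^2)'(0)\bar X_\pm+O(h^2)+\xi_\pm,$$
where $N'\xi_\pm$ is a sum of at most $N'$ martingale differences of conditional variance at most $Ch^{-2}$. So $E\xi_\pm^2\le Ch^4$. Formula (2.2) is a convex combination that cancels the linear term, and Chebyshev's inequality finishes the proof. ∎

### 3.2. Technical lemmas for the lower bounds

We construct two models whose difference is odd about a point near $0$. The distance from that point then carries no information, and a hitting-time observation reveals the side of only a bounded expected number of excursions.

Choose smooth functions as follows.

- $\lambda$ is even, $0\le\lambda\le1/8$, with $\lambda=1/8$ on $[-1,1]$ and $\lambda=0$ outside $[-2,2]$. Put $\pi=\lambda/\int\lambda$.
- $b(z)=\kappa\chi(z)/(2z)$, where $\chi$ is even, $0\le\chi\le1$, with $\chi=0$ on $[-2,2]$ and $\chi=1$ outside $[-3,3]$.
- $\varphi$ is even and supported in $(-1,1)$, with $\int\varphi=0\ne\int y^2\varphi$. Put $\eta=\varphi''/2-\varphi/8$, and scale so that $|\eta|\le1$. Then $\int\eta=0\ne\int y^2\eta$.
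- $\psi$ is the $k$th derivative of an even function supported in $[-1,1]$, with $|\psi|\le1$ and $\psi(1/2)\ne0$. The odd integer $k\ge7$ will depend only on $\kappa$.

Perturbations with vanishing moments, like $\psi$, are standard in inverse problems for diffusions [5, 11].

Let $\delta=\varepsilon h^2$ and $\theta(z)=\delta\psi(z/h)$, so that $\theta$ is odd. Here $\varepsilon>0$ is small, and the constants below do not depend on it. In model $j\in\{0,1\}$, let $X=Z-h/2$, where $Z$ has initial density $\pi$ and generator
$$A_ju(z)=\tfrac12u''(z)+b(z)u'(z)+\lambda(z)\int\big(u(y)-u(z)\big)\big(1+j\theta(z)\eta(y)\big)\pi(y)\,dy .$$

To write this in the form (1.1), let $\Psi_x$ be the inverse of $y\mapsto y+x\int_0^y\eta$, for $|x|\le1/2$. It carries the density $\pi$ to $(1+x\eta)\pi$. In the coordinate $Z$, take $\sigma=1$, $\Pi(dy)=\pi(y)dy$ and $\mu(z)=b(z)-z\lambda(z)$. Take $c(z,y)=\Psi_{j\theta(z)}(y)-z$, cut off smoothly in $z$ outside $[-2,2]$. For small $\varepsilon$, the functions $\theta,\theta',\theta''$ are bounded by $1/2$. So both models lie in $\Theta_\kappa$ when $B\ge B_0(\kappa)$. Their values of $M^2$ at $X=0$ differ by
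$$\tfrac18\,\delta\,\pi(0)\,\Big|\psi(1/2)\int y^2\eta\Big|=c_6\,\varepsilon h^2. \tag{3.6}$$

Below, $E$ refers to model $0$, and $\mathrm{KL}$ is the Kullback–Leibler divergence of model $0$ from model $1$. Write $P^j_t$ for the semigroups of $Z$, and $P_t=P^0_t$.

The semigroup $P_t$ is symmetric with respect to $m_0(dz)=e^{2\int_0^zb}dz$. This density equals $1$ on $[-2,2]$ and is of order $(1+|z|)^\kappa$. The Dirichlet form satisfies $\mathcal E(u)\ge\frac12\int u'^2dm_0$. Note also that $A_0\varphi=\eta$.

We use the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. With Girsanov's formula for point processes [7, Chapter III], it shows that for a common start and a bounded stopping time $\rho$,
$$\mathrm{KL}\big((Z_s)_{s\le\rho}\big)=-E\int_0^\rho\lambda(Z_s)\int\log\big(1+\theta(Z_s)\eta\big)\pi\,dy\,ds\le\delta^2E\int_0^\rho1_{\{|Z_s|\le h\}}ds. \tag{3.7}$$

The next lemma is an instance of the intertwining criterion of Rogers and Pitman [14].

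**Lemma 5.** *Suppose $Z_0$ has a given symmetric law. Then the process $|Z|$ has the same law in both models. In both, for every bounded stopping time $\rho$ of $|Z|$, the law of $Z_\rho$ given $\rho$ and $(|Z_s|)_{s\le\rho}$ is uniform on $\{\pm|Z_\rho|\}$.*

**Proof.** The operator $(A_1-A_0)u=\frac18\theta\int u\eta\pi$ is bounded and has odd values. Also $P_s$ preserves parity. By Duhamel's formula,
$$(P_t^1-P_t^0)u=\int_0^tP_s(A_1-A_0)P^1_{t-s}u\,ds$$
is odd. Thus the two semigroups carry a symmetric law to the same symmetric law.

Induction over $t_1<t_2<\cdots$ shows that, given $|Z_{t_1}|,\dots,|Z_{t_i}|$, the sign of $Z_{t_i}$ is fair, and the law of $Z_{t_{i+1}}$ is symmetric and the same in both models. This proves the claims for deterministic times, and hence for stopping times with finitely many values. Approximation from above and right continuity give the general case. ∎

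**Lemma 6.** *Start at any $(s,z)$ with $s\le T$. Let $\mathcal C$ be closed and $\tau=T\wedge\inf\{t\ge s:(t,Z_t)\in\mathcal C\}$. Then*
$$\mathrm{KL}\big((\tau,Z_\tau)\big)\le C\delta^2h^2,$$
*uniformly in $s,z,\mathcal C$ and $T$.*

**Proof.** Add $\{T\}\times\mathbb R$ to $\mathcal C$. Divide $[s,\tau]$ into alternating phases, beginning with an open one.

- An *open* phase ends when $Z$ hits $0$, or at $\tau$.
- A *hidden* phase starts with $Z=0$ and ends when $(t,Z_t)$ or $(t,-Z_t)$ lies in $\mathcal C$.

The time and position at the ends of the phases, together with the phase type, form a Markov chain absorbed at $(\tau,Z_\tau)$.

The end of a hidden phase is a stopping time of $|Z|$. By Lemma 5, the corresponding transition of the chain is identical in the two models. Since $\mathcal C$ is closed and paths are right continuous, at least one of the two mirror points lies in $\mathcal C$ at that time. By Lemma 5 again, the phase ends at $\tau$ with probability at least $1/2$. So absorption is almost sure in both models, and the expected number of open phases is at most $2$.

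From any point of $[-h,h]$, the process hits $0$ within time $h^2$ with probability bounded below. By the strong Markov property, the expected time spent in $[-h,h]$ before hitting $0$ is at most $Ch^2$, from any start. By (3.7), each open transition has divergence at most $C\delta^2h^2$. The chain rule and data processing give the claim. ∎

For the other two design classes we need finer bounds. Put
$$f(z)=(1+|z|/h)^{-2}1_{\{|z|\le2\}},\qquad \mathcal K(z,t)=\mathrm{KL}\big(P^0_t(z,\cdot)\,\|\,P^1_t(z,\cdot)\big).$$

**Lemma 7.** *For all $z$, $t\ge0$ and $u\ge1$,*
$$\mathcal K(z,t)\le C\delta^2\Big(E_z\int_0^{t\wedge h^2}f(Z_s)ds+h^{k+1}\Big), \tag{3.8}$$
$$\mathcal K(z,t)\le C\delta^2\Big(E_z\int_{(t-u)_+}^tf(Z_s)ds+u^{-1/3}\Big). \tag{3.9}$$

**Proof.** Let $\zeta$ be the first jump time, and $Q_s$ the semigroup of the process killed at $\zeta$. The two models agree before $\zeta$, and $\zeta$ has density $Q_s\lambda(z)$ in both. Given $\zeta=s$, the landing density in model $j$ is $(1+j\bar\theta_s\eta)\pi$, where
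$$\bar\theta_s=\frac{Q_s\theta(z)}{8\,Q_s\lambda(z)},\qquad|\bar\theta_s|\le\delta .$$
This density is even, so by Lemma 5 it evolves under $P_{t-s}$ in both models.

Let $\beta(u)\le1$ be the total variation norm of the signed measure $(\eta\pi)P_u$. It is nonincreasing in $u$. The density of $(\eta\pi)P_u$ relative to $\pi P_u$ has mean zero and is bounded by $1$. So, given $\zeta=s\le t$, the divergence of $Z_t$ is at most $\bar\theta_s^2\beta(t-s)$. By convexity,
$$\mathcal K(z,t)\le\delta\int_0^t|Q_s\theta(z)|\,\beta(t-s)\,ds. \tag{3.10}$$

*Proof of (3.8).* Let $F_t(z)=\int_0^t|Q_s\theta(z)|ds$. Let $F^\circ_t$ be the same quantity for Brownian motion killed at constant rate $1/8$. Both are even in $z$ and at most $8\delta$.

Integrating by parts $k$ times against the heat kernel gives $|E\psi(x+W_s)|\le C(1+\sqrt s+|x|)^{-k-1}$. By scaling,
$$F_t^\circ(z)\le C\delta\,(t\wedge h^2)(1+|z|/h)^{1-k}.$$
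The two killed processes have continuous paths and agree until they leave $(-1,1)$. The strong Markov property gives
$$F_t(z)\le F_t^\circ(z)+F_\infty(1)+F^\circ_\infty(1)\quad(|z|\le1),$$
$$F_\infty(z)\le F_\infty(1)\le q_0F_\infty(1/2)\quad(|z|\ge1).$$
Here $q_0<1$ is the probability of reaching $1/2$ from $1$ before $\zeta$, which does not depend on $h$. Taking $z=1/2$ and $t=\infty$ in the first inequality, we obtain $F_\infty(1)\le C\delta h^{k+1}$. Hence
$$F_t(z)\le C\delta\big[(t\wedge h^2)f(z)1_{\{|z|\le1\}}+h^{k+1}\big].$$
For $|z|\le1$ and $s\le h^2$ we have $f(z)\le CE_zf(Z_s)$, because $|Z_s-z|\le h$ with probability bounded below. Now (3.10) gives (3.8).

*Proof of (3.9).* The measure $(\eta\pi)P_u$ has $m_0$-density $\pi(0)P_uA_0\varphi$. By the spectral theorem, its $L^2(m_0)$ norm is at most $C/u$. For $x,u\ge1$ we have $m_0([-x,x])\le Cx^2$ and $E_\pi Z_u^2\le Cu$. Splitting at $\pm x$ gives
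$$\beta(u)\le C(x/u+u/x^2),$$
and $x=u^{2/3}$ yields $\beta(u)\le Cu^{-1/3}$. In (3.10), use $|Q_s\theta(z)|\le4\delta E_zf(Z_s)$ for $s>t-u$, and use $F_\infty\le8\delta$ for the rest. ∎

**Lemma 8.** *If $\mathcal T\subset[0,\infty)$ has Lebesgue measure at most $u$, where $u\ge3$, then*
$$\int_{\mathcal T}E_\pi f(Z_s)\,ds\le Ch\,v(u).$$

**Proof.** In $L^2(m_0)$,
$$E_\pi f(Z_s)=\langle\pi,P_sf\rangle\le\langle\pi,P_s\pi\rangle^{1/2}\langle f,P_sf\rangle^{1/2},$$
and both factors are nonincreasing in $s$. Since $\int f\le2h$, it suffices by Cauchy–Schwarz to prove
$$\int_0^u\langle g_0,P_sg_0\rangle ds\le Cv(u)\Big(\int g_0\Big)^2\qquad\text{for }g_0\in\{\pi,f\}.$$

Let $G=(u^{-1}-A_0)^{-1}g_0$. The left side is at most $e\langle g_0,G\rangle$, and $\langle g_0,G\rangle=\mathcal E(G)+\|G\|^2/u$. For $|z|\le2$ and any $y$,
$$G(z)^2\le2G(y)^2+C\mathcal E(G)\int_0^{|y|+2}(1+x)^{-\kappa}dx .$$
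Average over $|y|\le\sqrt u$ with respect to $m_0$. This interval has mass at least $u/(Cv(u))$, and the average of the last integral is at most $Cv(u)$. So $\sup_{[-2,2]}G^2\le Cv(u)\langle g_0,G\rangle$. Combining this with $\langle g_0,G\rangle\le\sup_{[-2,2]}|G|\int g_0$ gives the claim. ∎

The last lemma limits how often a predictable design can find a critically recurrent process near the origin.

**Lemma 9.** *Let $\kappa=1$. For large $n$ and every predictable design,*
$$E_\pi\sum_{i<n}\int_{\tau_i}^{\tau_{i+1}\wedge(\tau_i+1)}f(Z_s)\,ds\le Ch\sqrt{n/\log n}.$$

**Proof.** *Step 1: planar Brownian motion.* Let $\mathbf W$ be a complex Brownian motion with standard coordinates. For $0<\gamma\le1/2$, put $U(t,q)=E|\sqrt q+\mathbf W_t|^{-2\gamma}$. Then $\partial_tU=2U_q+2qU_{qq}$. Writing $x^{-\gamma}$ as a Gamma integral and taking the Gaussian expectation gives
$$U(t,q)=\frac1{\Gamma(\gamma)}\int_0^{1/(2t)}e^{-yq}\,y^{\gamma-1}(1-2yt)^{-\gamma}dy. \tag{3.11}$$
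In particular $U_q<0<U_{qq}$. We claim that for small $\gamma$ and all $t$,
$$U(t,q)\le(1+e_\gamma)\,q^{-\gamma},\qquad e_\gamma=\frac{C\gamma^2}{\log(1/\gamma)}. \tag{3.12}$$

By scaling take $q=1$. For $t\ge2$, we have $E|1+\mathbf W_t|^{-1}\le E|\mathbf W_t|^{-1}=\Gamma(1/2)/\sqrt{2t}<1$. Jensen's inequality gives $U(t,1)\le1$.

For $t\le2$, let $\xi=\log|1+\mathbf W_t|$. Averaging over circles gives
$$E\xi=E\log^+|\mathbf W_t|\ge P(|\mathbf W_t|\ge e)\ge e^{-4/t}.$$
Also $E\xi^2e^{\xi^-}\le Ct$. Indeed, the integrand is at most $C|\mathbf W_t|^2$ unless $|1+\mathbf W_t|\le1/2$. On that disc the density is at most $Ct$ and the singularity is integrable. Taylor's formula now gives
$$U(t,1)\le1-2\gamma e^{-4/t}+C\gamma^2t .$$
For small $\gamma$, this is at most $1$ when $t\ge8/\log(1/\gamma)$, and at most $1+e_\gamma$ otherwise. This proves (3.12). By the Markov property,
$$U(t_0+t,q)\le(1+e_\gamma)U(t_0,q)\qquad(t_0>0,\ t\ge0). \tag{3.13}$$

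*Step 2: transfer to $Z$.* Let $q(z)$ be the even $C^1$ function with $q''=14+f/h$ on $(-3,3)$ and $q(z)=(|z|+a)^2$ outside. The constant $a$ is fixed by $2(3+a)=q'(3)\in[42,43]$. On $[-3,3]$ we have $375\le q\le463$. Since $q(2)-q(0)\le30$ and $bq'\ge0$,
$$A_0q\ge7+\frac f{2h}-\frac{30}8\ge3+\frac f{2h}\qquad(|z|<3).$$
For $|z|>3$ we have $A_0q\ge2$ and $q'^2=4q$.

Put $\Phi(t,z)=U(t_0+t,q(z))$. For $|z|>3$, the equation for $U$ gives $(\partial_t-A_0)\Phi\ge0$.

For $|z|<3$, jumps stay within $[-2,2]$. If $t_0\ge463$ and $q_1,q_2\le463$, then (3.11) shows that $U_{qq}(t_0+t,q_1)\le|U_q(t_0+t,q_2)|/t_0$. By Taylor's formula,
$$(\partial_t-A_0)\Phi\ge|U_q|\,\big(A_0q-2-C/t_0\big)\ge|U_q|\,\frac f{2h},$$
once $t_0$ is fixed large enough. For $t\le1$ and $|z|<3$, (3.11) also gives $|U_q|\ge\gamma/C$.

Let $\Phi_0=\Phi(0,\cdot)$, so that $0\le\Phi_0\le\Gamma(1-\gamma)\le2$. Apply Itô's formula to $\Phi(t-s,Z_s)$ and use (3.13). This gives $P_t\Phi_0\le(1+e_\gamma)\Phi_0$ for all $t$, and
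$$P_t\Phi_0(z)\le(1+e_\gamma)\Phi_0(z)-\frac{c_7\gamma}hE_z\int_0^tf(Z_s)ds\qquad(t\le1).$$
For $t>1$ write $P_t=P_1P_{t-1}$. We conclude that for every $t$,
$$P_t\Phi_0(z)\le\Phi_0(z)+6e_\gamma-\frac{c_7\gamma}hE_z\int_0^{t\wedge1}f(Z_s)ds .$$

*Step 3: summation.* The lag $\tau_{i+1}-\tau_i$ is known at time $\tau_i$, so the last inequality applies at each step. Summing, the expectation in the lemma is at most $h(2+6ne_\gamma)/(c_7\gamma)$. Take $\gamma=\sqrt{\log n/n}$, for which $ne_\gamma\le C$. ∎

### 3.3. The proof of Theorem 2.2

In every row of the table,
$$h^5v(nh^2)\asymp1\qquad\text{when }h^2=r_{\mathsf F}(n). \tag{3.14}$$

**Upper bounds.** Take $h^2=C_*\big(v(T)^{-2/5}+r_{\mathsf D}(n)\big)$ with $C_*$ large. By (3.5), $T\ge h^{-5}J(1)+1$. By Lemma 4, it remains to check that $n$ observations suffice.

- For $\mathsf F$, use $\ell_0$. Then $J(\ell_0)=J(1)/h^2$, and (3.5) and (3.14) give $n\ge h^{-5}J(\ell_0)+2$.
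- For $\mathsf P$, use $\ell_1$. By (3.4), we need $n\ge Ch^{-6}$ if $\kappa<1$, and $n\ge Ch^{-10}\log(1/h)$ if $\kappa=1$. Both hold for our $h$.
- For $\mathsf H$, record only those points of the grid $h^2\mathbb N$ at which $|X|\le h$, together with their successors. To do this, take $\mathcal C_i=\{\tau_i+h^2\}\times\mathbb R$ if $|X_{\tau_i}|\le h$, and $\mathcal C_i=\{jh^2:jh^2>\tau_i\}\times[-h,h]$ otherwise. On the event of Lemma 4, this reproduces the estimator for $\ell_0$ with at most $h^{-6}\le n$ observations.

In each case $\mathcal R_{\mathsf D}(n,T)\le Ch^2$.

**Lower bounds.** Suppose that, for some $h$, the data of every design in $\mathsf D$ satisfy $\mathrm{KL}\le C\varepsilon^2$ in the two models of Section 3.2. For small $\varepsilon$, Pinsker's inequality makes their total variation distance less than $1-2\alpha$. By (3.6), $\mathcal R_{\mathsf D}(n,T)\ge c_6\varepsilon h^2/2$. We verify this divergence bound for each term of the rate.

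*The time span.* For any design, (3.7) and Lemma 8 give $\mathrm{KL}\le C\varepsilon^2h^5v(T)$. Take $h^2=v(T)^{-2/5}$.

*Hitting-time designs.* Given the earlier data, the next observation is of the form treated in Lemma 6. The chain rule gives $\mathrm{KL}\le C\varepsilon^2nh^6$. Take $h^2=n^{-1/3}$. Since $\mathsf P\subset\mathsf H$, this also settles predictable designs for $\kappa<1$.

*Predictable designs, $\kappa=1$.* The chain rule gives $\mathrm{KL}=E\sum_{i<n}\mathcal K(Z_{\tau_i},\tau_{i+1}-\tau_i)$. By (3.8) and Lemma 9,
$$\mathrm{KL}\le C\varepsilon^2\big(h^5\sqrt{n/\log n}+nh^{12}\big).$$
Take $h^2=(\log n/n)^{1/5}$.

*Fixed designs, $\kappa<1$.* Sum (3.8) over the steps. The integrals run over a deterministic set of measure at most $nh^2$, so Lemma 8 gives
$$\mathrm{KL}\le C\varepsilon^2\big(h^5v(nh^2)+nh^{k+5}\big).$$
Take $h^2=r_{\mathsf F}(n)$, choose $k=k(\kappa)$ so that $nh^{k+5}\to0$, and use (3.14).

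*Fixed designs, $\kappa=1$.* Sum (3.9) with $u=n^3$. The integrals run over a deterministic set of measure at most $n^4$, so Lemma 8 gives
$$\mathrm{KL}\le C\varepsilon^2h^4(h\log n+1).$$
Take $h^2=(\log n)^{-2/5}$.

The larger of $v(T)^{-2/5}$ and $r_{\mathsf D}(n)$ is at least half their sum. This completes the proof. ∎
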